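\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Storage Capacity of Imitation Networks in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far a fixed network can override the random strategy allocation in the Minority Game, when each of the $N$ agents follows the best-scoring strategy in his neighborhood. The network may be chosen knowing the allocation and the initial history. Prescribe a series of $T$ excess demands, of size at most $(1-\eps)N$, whose signs never repeat a history. If $T\le N^{2/3-\eps}$, then with high probability some network makes the game play this series back after one start-up step. The playback is accurate to $\eps N$ when ties are settled by coin toss, and exact when the links can be ranked to settle them. If $T\ge N^{2/3+\eps}$ and the demands are all of order $N$, then with high probability no network can do so, under any tie rule. The construction also yields a Parrondo-like compensation effect. With ties settled by seniority, and for any memory between a large constant and $N^{1/3}$, the attendance can be held for ever, after a transient, within one of any resource level between $\eps N$ and $(1-\eps)N$.
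\end{abstract}

\section{Introduction}

A population which competes for a scarce resource is shaped by what its members believe, and also by whom they talk to. Arthur's El Farol Problem \cite{arthur} and its binary version, the Minority Game (MG) of Challet and Zhang \cite{cz}, isolate the first ingredient. Each agent receives a few random strategies and uses the one with the best record. When the memory is short, many agents come to favor similar strategies and the attendance fluctuates strongly \cite{savit,acosta}. The Crowd-Anticrowd theory traces these fluctuations to the way in which the strategies were allocated \cite{source,jh}.

The second ingredient enters when agents can also use the strategies of their neighbors \cite{gourley}. There are then two quenched objects, the allocation and the network. Johnson, Choe, Gourley, Jarrett and Hui \cite{source} asked to what extent one of them can compensate for the other, and suggested that an effect of Parrondo type \cite{parrondo} might be engineered. Work on networked games has mostly used simulations and approximate theories, with links drawn independently of the strategies. It has found that a few links can improve performance in some settings \cite{jh,anghel,lo}, and that fluctuations can be reduced by corrupting the messages \cite{choe} or by pinning the actions of some agents \cite{pinning}. We know of no earlier work which determines the range of behavior that a choice of links can produce.

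In this paper we treat the question as one of storage capacity, in the spirit of Gardner's work on neural networks \cite{gardner}. We prescribe a time series of demands, draw the strategies at random, and ask whether some fixed network makes the agents generate that series. For series which do not revisit a history, and whose demands stay a fixed fraction below $N$, the threshold length is $N^{2/3+o(1)}$. Below it, any such series can be played back after the first step, approximately with coin-toss ties and exactly with ranked links. Above it, no series with demands of order $N$ can be played back at all. We then use the construction to steer the game into a cycle on which the fluctuations are as small as arithmetic allows. This last result needs a deterministic tie rule and a memory $m$ between a large constant and $N^{1/3}$, a range which includes every fixed ratio $2^m/N$. A weaker version holds with coin tosses. All our networks depend on the allocation and on the initial history.

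Two ingredients come from the theory of online learning. Following the leader can do much worse than each of the strategies being followed \cite{cbl}, and the shortfall is controlled by the changes of leader \cite{kv}. Satinover and Sornette \cite{ss} discussed this kind of underperformance in Minority and Parrondo games. The work here is to find how much of it can be arranged, and at which timesteps, by selecting from a supply of random strategies.

\section{Networked B-A-R (Binary Agent Resource) Systems}

There are $N$ agents, with $N$ odd. At timestep $t=0,1,\dots$, a number $n_{+1}[t]$ of them take action $+1$ and the other $n_{-1}[t]$ take action $-1$. Given an integer resource level $L$, the winning action is $w_t=+1$ if $n_{+1}[t]\le L$ and $w_t=-1$ otherwise. The history $\mu_t$ lists the last $m$ winning actions, and $\mu_0$ is given. The MG is the case $L=(N-1)/2$. Its excess demand $D[t]=n_{+1}[t]-n_{-1}[t]$ satisfies $w_t=-\sgn D[t]$, and the number of losers is $(N+|D[t]|)/2$.

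A strategy is a table giving an action for each of the $P=2^m$ histories. Each agent holds $S\ge2$ strategies, and all table entries are independent fair signs. Scores start at zero. A strategy gains a point when it predicts the winning action and loses a point otherwise.

A \emph{network} is a fixed undirected graph on the agents. The \emph{pool} of an agent consists of the strategies held by him and his neighbors, with repeated tables counted separately. As in Ref.~\cite{gourley}, he plays a highest-scoring strategy of his pool. We consider three rules for ties.
\begin{itemize}
\item \emph{Coin toss.} He chooses uniformly among the highest-scoring strategies, independently of all other choices.
\item \emph{Ranking.} He has a fixed ranking of himself and his neighbors, chosen together with the network, and he takes the strategy whose holder ranks first. Ties between strategies of one holder go to the one listed first.
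\item \emph{Seniority.} As for ranking, except that everybody ranks by the labels $1,\dots,N$. Only the links can then be chosen.
\end{itemize}

A \emph{path} of length $T$ consists of $\mu_0$ and signs $w_0,\dots,w_{T-1}$. It is \emph{self-avoiding} if the resulting histories $\mu_0,\dots,\mu_{T-1}$ are distinct. De Bruijn sequences give such paths for every $T\le P$. A uniformly random path is self-avoiding with probability at least $1-T^2/P$. A \emph{program} is a self-avoiding path together with odd integers $D^*_t$ such that $w_t=-\sgn D^*_t$.

Some restriction on repeated histories is unavoidable. Suppose that $+1$ wins after the initial history $(+1,\dots,+1)$. The history then repeats, and about three quarters of the agents or more will play $+1$, whatever the network.

Throughout, $S$ and $\eps$ are fixed and $N\to\infty$. All other data may depend on $N$, but they are specified before the strategies are drawn. `With high probability' (w.h.p.) means with probability tending to one over the allocation, uniformly in those data. The letters $c,C$ denote positive constants.

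\begin{theorem}[Playback]\label{play}
Let $0<\eps<1$, and take a program of length $T$ with $|D_t^*|\le(1-\eps)N$. In each of the following cases there is w.h.p. a network, of mean degree at most $TN^{o(1)}$, with the stated property.
\begin{enumerate}
\item[(a)] Ranking, $T\le N^{2/3-\eps}$. The MG follows the path, and $D[t]=D_t^*$ for $1\le t<T$.
\item[(b)] Seniority, $T\le N^{2/5-\eps}$. The same conclusion holds.
\item[(c)] Coin toss, $T\le N^{2/3-\eps}$. With probability $1-o(1)$ over the coins, the MG follows the path and $|D[t]-D_t^*|\le\eps N$ for $1\le t<T$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Limit on playback]\label{limit}
Let $0<\eps<1$, and take a self-avoiding path with $N^\eps\le T\le N^2$. W.h.p., every run of the MG which follows this path satisfies
\[
\frac1T\sum_{t<T}|D[t]|\le N^{1-\eps/9},
\]
however its ties are settled, in each of these cases:
\begin{enumerate}
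\item[(a)] $T\ge N^{2/3+\eps}$ and the network is arbitrary;
\item[(b)] the network has mean degree at most $TN^{-\eps}$.
\end{enumerate}
\end{theorem}

Hence the exponent $2/3$ in Theorem~\ref{play} cannot be increased. The number of links is also optimal, up to a factor $N^{o(1)}$.

\begin{theorem}[Compensation]\label{comp}
Let $0<\eps<1/4$. There are constants $m_0$ and $C$ such that, for each initial history, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Seniority, $m_0\le m\le N^{1/3}$ and $\eps N\le L\le(1-\eps)N$. There is a network on which $n_{+1}[t]\in\{L,L+1\}$ for all $t\ge Cm$. In the MG this means $|D[t]|=1$.
\item[(b)] Coin toss, $m_0\le m\le\ln^2N$. There is a network on which, with probability $1-o(1)$ over the coins, the MG has $|D[t]|\le N^\eps$ for all $Cm\le t\le\exp(N^{\eps/2})$.
\end{enumerate}
\end{theorem}

\section{Score-Envelope Formalism}

Fix a self-avoiding path, and compute all scores as though the game follows it. We say that a strategy or an agent \emph{wins} at step $t$ if its action is $w_t$, and \emph{loses} otherwise. If more than $N/2$ agents lose at every step, then by induction the MG does follow the path.

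Each step reads a new entry of every table. Hence the scores $X_a(t)$, $0\le t\le T$, of the $SN$ strategies $a$ are independent simple random walks. We use the following standard estimates for such a walk, with $n\ge1$:
\begin{align}
&\Pr\Big[\max_{t\le n}X(t)\ge y\Big]\le e^{-y^2/2n}\quad(y>0),
&&\Pr\Big[\max_{t\le n}X(t)\le0\Big]\ge cn^{-1/2},\label{rw1}\\
&\Pr[X(n)=y]\le n^{-1/2},
&&\Pr[X(n)=y]\ge cn^{-1/2}e^{-Cy^2/n}.\label{rw2}
\end{align}
The last requires $|y|\le n/2$ and $y\equiv n \pmod 2$. The first is the Azuma--Hoeffding inequality, and holds for any martingale started at zero with increments of size at most one.

The \emph{envelope} of a nonempty set $A$ of strategies is $e_A(t)=\max_{a\in A}X_a(t)$. A step is \emph{contested} if two highest-scoring members of $A$ predict different actions there. Let $\chi(A)$ be the number of contested steps.

Give an agent $+1$ for a win and $-1$ for a loss. All scores at a given time have the same parity. So at an uncontested step, an agent with pool $A$ receives exactly $e_A(t+1)-e_A(t)$. At a contested step he receives at most two less. The payoffs at step $t$ add up to $-|D[t]|$, so the pools $A_1,\dots,A_N$ satisfy
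\begin{equation}\label{basic}
\sum_{t<T}|D[t]|\le\sum_{i=1}^N\big[\,2\chi(A_i)-e_{A_i}(T)\,\big].
\end{equation}
Since the scores are only of size about $\sqrt T$, sustained large demands require ties at the top of many pools at a positive fraction of all steps. We now bound $\chi(A)$ for all $A$ at once.

Assume $N^\eps\le T\le N^2$, and put
\[
r=\lceil N^{\eps/2}\rceil,\quad I=\lfloor T/r\rfloor,\quad i_0=\lceil Ir^{-1/4}\rceil,\quad v=\lceil\sqrt r\ln N\rceil,\quad K=\lceil\ln^5N\rceil .
\]
For $0\le i<I$, \emph{window} $i$ consists of the steps $ir\le t<(i+1)r$.

Fix integers $y_0,\dots,y_I$, to be thought of as a sampled envelope. Call an index $i\in[i_0,I]$ \emph{close} for a walk $X$ if $X(ir)\ge y_i-2v$. Let $\sigma_1$ be the first close index, and let $\sigma_{j+1}$ be the first close index which is at least $\sigma_j+K$. Let $B_j$ be the event that $X(ir)\le y_i$ for all $i$, that $\sigma_j$ exists, and that
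\[
X((\sigma_l+K)r)-X(\sigma_lr)\ge-\sqrt{Kr}\,\ln N\qquad\text{for all }l<j.
\]
These events decrease with $j$. The next lemma says that a walk which stays below a given curve seldom comes back to it, whatever the shape of the curve.

\begin{lemma}\label{tail}
For large $N$ we have $\Pr[B_j]\le p\,(2/3)^{j-1}$, where $p=\min\{1,(2v+1)/\sqrt{i_0r}\}$.
\end{lemma}

\begin{proof}
On $B_1$ the maximum of $X(ir)-y_i$ over $i\ge i_0$ lies in $[-2v,0]$. Given the increments after time $i_0r$, this confines $X(i_0r)$ to at most $2v+1$ values. So $\Pr[B_1]\le p$ by (\ref{rw2}).

Take a walk in $B_{j+1}$. Call the $n=Kr$ steps which follow time $\sigma_jr$ the \emph{gap}, and change any $q=v+1$ wins in the gap into losses. The new walk is nowhere higher than the old one, and has the same $\sigma_1,\dots,\sigma_j$. After the gap it is lower by $2v+2$, so it has no close index from $\sigma_j+K$ on. It therefore belongs to $B_j\setminus B_{j+1}$.

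To compare probabilities, fix $\sigma_j$ and all increments outside the gap. Let $\mathcal A_k$ be the set of ways of filling the gap with exactly $k$ wins which give a walk in $B_{j+1}$. Let $\mathcal A'_k$ be the set of fillings obtained from these by the change just described. A member of $\mathcal A_k$ produces $\binom kq$ fillings, and a filling arises from at most $\binom{n-k+q}{q}$ members. This is Sperner's double counting, and it gives
\[
|\mathcal A_k'|\ge|\mathcal A_k|\binom kq\Big/\binom{n-k+q}{q}\ge|\mathcal A_k|\Big(\frac{k-q}{n-k+q}\Big)^q .
\]
If $\mathcal A_k$ is nonempty then $k\ge(n-\sqrt n\ln N)/2$. The last factor is then at least
\[
1-q\,(2\sqrt n\ln N+4q)/n=1-o(1)\ge\tfrac12 .
\]
The sets $\mathcal A_k'$ are disjoint for different $k$. Summing gives $\Pr[B_j\setminus B_{j+1}]\ge\frac12\Pr[B_{j+1}]$, that is, $\Pr[B_{j+1}]\le\frac23\Pr[B_j]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
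The following two properties hold w.h.p.
\begin{enumerate}
\item[(i)] Over every interval of $n\le T$ steps, every score changes by at most $\sqrt n\ln N$.
\item[(ii)] In every window, any two strategies are tied and disagree at no more than $2v$ steps.
\end{enumerate}
Property (i) follows from (\ref{rw1}) and a union bound over polynomially many events. For (ii), let $Z$ be half the difference of the two scores. Then $|Z(t)|$, minus the number of departures of $Z$ from zero before time $t$, is a martingale with increments of size at most one. By (i) and (\ref{rw1}), w.h.p. both $|Z|$ and this martingale change by at most $v$ across every window, for every pair. This proves (ii).

For a sequence $y$, let $J_a(y)$ be the largest $j$ such that $X_a\in B_j$, or zero if there is none. For fixed $y$ these variables are independent, and Lemma~\ref{tail} gives
\[
\mathbb E\,(4/3)^{J_a(y)}\le1+p\sum_{j\ge1}(4/3)^j(2/3)^{j-1}=1+12p .
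\]
An envelope starts at zero and moves by $\pm1$. So the sampled envelope $y^A=(e_A(ir))_{i\le I}$ lies in a fixed list of $(r+1)^I$ sequences. We claim that w.h.p.
\begin{equation}\label{Jsum}
\sum_{a\in A}J_a(y^A)\le CI\ln N,
\end{equation}
for all sets $A$ in case (a), and for all sets with $|A|\le I$ in case (b).

In case (a) we have
\[
pN/I\le Cr^{13/8}NT^{-3/2}\ln N\le CN^{13\eps/16-3\eps/2}\ln N\to0 .
\]
For fixed $y$, the sum over all $SN$ strategies therefore satisfies $\mathbb E\,(4/3)^{\sum_aJ_a(y)}\le e^{12pSN}\le e^I$. Markov's inequality and a union bound over $y$ prove (\ref{Jsum}). In case (b), for fixed $A$ and $y$ the corresponding moment is at most $13^I$. There are at most $(SN+1)^I(r+1)^I$ pairs $(A,y)$, and (\ref{Jsum}) follows in the same way.

Now take a set $A$ satisfying (\ref{Jsum}). Let $k_i$ be the number of its members which attain the envelope at some step of window $i$. By (i), each of them has $X_a(ir)\ge y_i^A-2v$. Also by (i), a member of $A$ lies in $B_j$ whenever its $\sigma_j$ exists. It therefore has at most $KJ_a(y^A)$ close indices. Hence
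\[
\sum_{i\ge i_0}k_i\le CKI\ln N .
\]
By (ii), window $i$ contains at most $\min(r,k_i^2v)\le k_i\sqrt{rv}$ contested steps. We count every step of the first $i_0$ windows, and every step after the last window, as contested. This gives
\[
\chi(A)\le(i_0+1)r+CKI\sqrt{rv}\,\ln N\le TN^{-\eps/8+o(1)} .
\]

In case (b) the sizes of the pools add up to at most $2SNTN^{-\eps}$. So only $O(N^{1-\eps/2})$ pools are larger than $I$, and for these we use $\chi\le T$. Finally $-e_A(T)\le\sqrt T\ln N\le TN^{-\eps/2}\ln N$ by (i). Equation (\ref{basic}) now bounds the mean of $|D[t]|$ by $N^{1-\eps/8+o(1)}$ in both cases.
\end{proof}

\section{Implementation of a Program}

We now construct the networks, for $T\le N$. Most agents will be given a prescribed envelope which runs above their own strategies. It is assembled from other agents' strategies, each of which reaches it only briefly. At every step where the envelope rises, we will be free to decide whether the agent wins or loses.

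Put
\[
\lambda=\lceil(\ln N)^{1/4}\rceil,\qquad f(t)=\min(t,\lambda\sqrt t),\qquad g(t)=\tfrac12(t+f(t)).
\]
The function $f$ is increasing, with slope one up to $\lambda^2$ and at most $1/2$ afterwards. Note that $e^{C\lambda^2}=N^{o(1)}$. For $0\le u<1$, define the \emph{guide}
\[
e_u(t)=2\lfloor g(t)+u\rfloor-t .
\]
It moves by $\pm1$, equals $t$ for $t\le\lambda^2$, and satisfies $|e_u(t)-f(t)|<2$. Step $t$ is \emph{rising} if $e_u(t+1)>e_u(t)$, and \emph{falling} otherwise. A run of rising steps has length at most $\lambda^2+8$. A point $(s,h)$ with $0\le s\le T$ is \emph{admissible} if it lies on some guide. There are at most two such points for each $s$.

We need three kinds of strategy.
\begin{itemize}
\item A strategy is \emph{tame} if $X(t)\le f(t)-2$ for all $\lambda^2\le t\le T$. It then never exceeds any guide.
\item It is \emph{low} if $X(t)\le f(t)-2$ for all $1\le t\le T$. It then loses step $0$ and stays strictly below every guide afterwards.
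\item For admissible $(s,h)$, put $\phi(t)=h-|t-s|$. The strategy is an \emph{$(s,h)$-tent} if, for each $1\le t\le T$, we have $X(t)=\phi(t)$ when $\phi(t)>f(t)-2$, and $X(t)\le f(t)-2$ otherwise.
\end{itemize}
A $(0,0)$-tent is just a low strategy. The part of a tent above $f-2$ determines $(s,h)$, so different points give disjoint classes.

\begin{lemma}\label{supply}
For large $N$, a random strategy has the following properties.
\begin{enumerate}
\item[(i)] It is tame with probability $1-o(1)$, and low with probability $\frac12-o(1)$.
\item[(ii)] Let $1\le s\le T$, $h\equiv s\pmod2$ and $\max(-s,f(s)-10)\le h\le f(s)-2$. With probability at least $s^{-1}e^{-C\lambda^2}$, it has $X(s)=h$ and $X(t)\le f(t)-2$ for all $1\le t\le s$.
\item[(iii)] For each admissible $(s,h)$, it is an $(s,h)$-tent with probability at least $T^{-3/2}e^{-C\lambda^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
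(i) A failure of tameness at a time in $[2^k,2^{k+1}]$ requires a score of at least $\lambda2^{k/2}/2$. By (\ref{rw1}) this has probability at most $e^{-\lambda^2/16}$. The sum over the $O(\ln N)$ values of $k$ is $o(1)$. A strategy is low exactly when it is tame and loses step $0$.

(ii) If $s\le100\lambda^2$, use the single trajectory
\begin{equation}\label{vee}
X(t)=\max(-t,\;h-s+t),\qquad0\le t\le s .
\end{equation}
It has probability $2^{-s}$, and it has the required properties because $f$ has slope at most one.

For larger $s$ we use a form of the cycle lemma \cite{dm}: if real numbers $z_1,\dots,z_n\le1$ have sum $y>0$, then at least $y$ of their $n$ cyclic shifts have all partial sums positive. To see this, extend the sequence periodically, let $Z_k$ be its partial sums, and let $M_k=\min_{j\ge k}Z_j$. The sequence $M_k$ increases by $y$ over a period. Each increment $M_{k+1}-M_k$ is at most one, and it is positive only if $Z_j>Z_k$ for all $j>k$.

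Let $s>100\lambda^2$ and $n=\lfloor s/2\rfloor$. By (i) and Chebyshev's inequality, with probability at least $1/4$ the walk stays at or below $f-2$ on $[1,s-n]$ and has $|X(s-n)|\le2\sqrt s$. Given any such beginning, (\ref{rw2}) shows that $X(s)=h$ with probability at least $s^{-1/2}e^{-C\lambda^2}$. Condition on this as well.

Read the last $n$ increments backwards, and subtract $\kappa=\lambda/\sqrt{2s}$ from each. The resulting numbers are exchangeable and at most one. Their sum is at least
\[
\lambda\sqrt s-10-2\sqrt s-\kappa n\ge\sqrt s .
\]
By the cycle lemma, all their partial sums are positive with probability at least $s^{-1/2}$. The slope of $f$ on $[s/2,s]$ is at most $\kappa$, so in that event
\[
X(s-j)\le h-\kappa j\le f(s-j)-2\qquad(0\le j\le n).
\]
Multiplying the three probabilities proves (ii).

(iii) If $s\le100\lambda^2$, use (\ref{vee}) up to time $s$. Otherwise apply (ii) at $(s-8,h-8)$ and follow it by eight wins. This is allowed because $f(s-8)-10\le h-8\le f(s-8)-2$. After time $s$, as far as the path extends, require four losses and then that the score never exceeds $h-4$. Since $h-4<f(s)-2$, the result is a tent. By (\ref{rw1}) the part after time $s$ has probability at least $cT^{-1/2}$.
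\end{proof}

Part (iii) explains the exponent. A random score must peak at a specified time, which costs a factor $1/T$, and at a specified height, which costs $1/\sqrt T$. A population of size $N$ supplies such strategies as long as $NT^{-3/2}$ is large.

An \emph{$(s,h)$-hub} is an agent whose first strategy is an $(s,h)$-tent and whose other strategies are low. Consider an agent whose own strategies are tame. Choose for him a guide $e$, and a set $\Lambda$ of rising steps which contains step $0$. A \emph{peak} is a time $s$ at which a run of rising steps ends, where $s=T$ is allowed. Link the agent to two kinds of hub, and to nobody else:
\begin{itemize}
\item an $(s,e(s))$-hub for each peak $s$, called a \emph{leader};
\item an $(s,e(s))$-hub for each $s\in\Lambda$, called a \emph{spoiler}.
\end{itemize}
Under ranking, he puts the spoilers first in order of increasing $s$, then the leaders in order of decreasing $s$, and himself last.

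Under coin toss, multiplicities take the place of the ranking. Draw $\rho$ uniformly from $\{0,\dots,\lambda-1\}$. For the $k$th leader use $\lambda^{1+((k+\rho)\bmod\lambda)}$ different hubs of the required class. For a spoiler lying $j\ge1$ steps before the next peak use $\lambda^{\lambda+j}$ hubs. All these numbers are at most $\lambda^{\lambda^2+\lambda+8}=N^{o(1)}$.

\begin{lemma}\label{steer}
Under ranking, the agent loses exactly at the falling steps and the steps in $\Lambda$. Under coin toss, he departs from this pattern at any given step with probability $O(1/\lambda)$, taken over $\rho$ and his coin.
\end{lemma}

\begin{proof}
A tent with apex on $e$ has $\phi\le e$, and $e>f-2$. Its score therefore never exceeds $e$. For $t\ge1$ its score equals $e(t)$ exactly when $\phi(t)=e(t)$. Every point of the guide lies on a slope which ends or begins at a peak, so the envelope of the pool is $e$. In particular, every highest-scoring strategy loses at a falling step.

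Let $t\ge1$ be a rising step. The hubs at the top of the pool are as follows:
\begin{itemize}
\item the spoiler with $s=t$, if there is one, which loses;
\item the later spoilers of the present run, and the leader which ends the run, all of which win;
\item the preceding leader, if $t$ begins the run, which loses.
\end{itemize}
Some of the agent's own strategies may also be tied with them. At $t=0$ everything is tied, but the hub strategies which win are still just those in the second item. The ranking selects the spoiler with $s=t$ when $t\in\Lambda$, and a hub in the second item otherwise. This proves the first claim.

Now use coin tosses. If $t\in\Lambda$, there are at least $\lambda^{\lambda+j}$ losing strategies at the top and at most $3\lambda^{\lambda+j-1}$ winning ones. If $t$ is rising and $t\notin\Lambda$, the losing strategies at the top belong to the preceding leader or to the agent himself. The present leader has multiplicity at least $\lambda$. For all but one value of $\rho$, this multiplicity is also $\lambda$ times that of the preceding leader. The error probability is therefore $O(1/\lambda)$ in both cases.
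\end{proof}

\begin{proof}[Proof of Theorem~\ref{play}]
\emph{Hubs.} Call the first $\lfloor N/\ln N\rfloor$ agents \emph{senior}. All hubs are taken from among them. By Lemma~\ref{supply}, an agent is an $(s,h)$-hub with probability at least $T^{-3/2}N^{-o(1)}$.

If $T\le N^{2/3-\eps}$, the expected number of senior hubs in each class is at least $N^{3\eps/2-o(1)}$. By Chernoff's bound, w.h.p. every class contains at least $N^\eps$ of them. This is enough for (c). For (a), select one hub in each class.

For (b), split the senior agents into $2(T+1)$ consecutive groups of nearly equal size. Use the first $T+1$ groups for spoilers with $s=0,\dots,T$, and the others for leaders with $s=T,\dots,0$. The expected number of hubs of a given class in a group is at least $T^{-5/2}N^{1-o(1)}\ge N^{2\eps}$. So w.h.p. every required hub can be selected from its group. For agents who are not senior, seniority then agrees with the ranking in Lemma~\ref{steer}.

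\emph{Agents who are not steered, in (a) and (b).} Links are undirected, so we must ensure that a hub's action does not depend on who follows him. For each $t<T$, call the lowest-labeled holder of a strategy with the highest score in the whole population a \emph{champion}. Let $E$ consist of the selected hubs and the champions, so that $|E|\le5(T+1)$. Link all pairs in $E$, and let its members rank by label. At each step they all follow that step's champion, whatever further links they receive.

Let $U$ be the set of agents who are senior or hold a strategy which is not tame. The members of $U\setminus E$ are left isolated. The agents outside $U\cup E$ are the \emph{followers}. W.h.p. their number is $N_F=(1-o(1))N$.

For each $t$, consider the independent variables
\[
\mathbf 1\{i\in U\}\Big(\mathbf 1\{i\text{ would lose at step }t\text{ if isolated}\}-\tfrac12\Big),\qquad1\le i\le N .
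\]
Each has mean at most zero. Indeed, the strategy which $i$ would choose at step $t$ is determined by the earlier steps. Changing its result at step $t$ from a loss to a win is a measure-preserving injection. It only raises scores, so it preserves membership of $U$. By Hoeffding's inequality, w.h.p. the number of losers outside the followers is at most
\begin{equation}\label{outside}
\tfrac12(N-N_F)+\sqrt N\ln N+|E|
\end{equation}
at every step. Their actions do not depend on how we link the followers to the hubs.

\emph{Followers.} Give the followers the guides $e_u$ with $u=0,1/N_F,\dots,(N_F-1)/N_F$, one each. Hermite's identity $\sum_{i=0}^{n-1}\lfloor x+i/n\rfloor=\lfloor nx\rfloor$ shows that the number of guides which rise at step $t$ is
\begin{equation}\label{rise}
\lfloor N_F\,g(t+1)\rfloor-\lfloor N_F\,g(t)\rfloor\ge\frac{N_F}2+\frac{N_F}{4\sqrt T}-1 .
\end{equation}
Since $T\le N^{2/3-\eps}$, the term $N_F/(4\sqrt T)$ is much larger than $\sqrt N\ln N+|E|$. So the losers counted in (\ref{outside}), together with the followers whose guides fall, number less than $N/2$.

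By Lemma~\ref{steer} we can add any of the other followers to the losers at step $t$, by putting $t$ into their sets $\Lambda$. This changes no action at any other step. The number of losers can thus be set to any integer from $(N+1)/2$ to $N_F$. For $t\ge1$ we choose $(N+|D_t^*|)/2$, which is at most $(1-\eps/2)N$. At step $0$ all followers lose. This proves (a) and (b).

For (c), omit the links within $E$ and let all agents outside $U$ be followers, with guides as above. For $t\ge1$, arrange that $\lceil(N+|D^*_t|)/2+\eps N/4\rceil$ followers are due to lose. This is possible by (\ref{rise}). Draw the offsets $\rho$ independently for different followers. By Lemma~\ref{steer} and Hoeffding's inequality, with probability $1-o(1)$ only $o(N)$ followers depart from their patterns at each step. We can therefore fix offsets for which this holds with probability $1-o(1)$ over the coins. There are only $o(N)$ other agents. So the game follows the path, with $|D[t]|=|D_t^*|+\eps N/2+o(N)$ uniformly in $1\le t<T$.

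In every case a follower has at most $TN^{o(1)}$ links, and there are $O(T^2)$ other links. This gives the bound on the mean degree.
\end{proof}

\section{Implementation of Lasting Compensation}

To control the game beyond the end of a self-avoiding path, we use the path as an approach to a short cycle of histories. The agents are then handed over to strategies which have the same record on every lap.

\begin{proof}[Proof of Theorem~\ref{comp}]
\emph{The route.} Fix a large multiple $\ell$ of three, depending on $S$ and $\eps$. Then take $m_0$ sufficiently large compared with $\ell$. Consider two words of length $\ell$: one has a single $-1$, the other has two adjacent $-1$'s, and all other symbols are $+1$. The last $\ell$ symbols of $\mu_0$ are a rotation of at most one of these words. Choose a word of which they are not a rotation.

Repeating the chosen word gives a cycle of $\ell$ distinct histories. Take a shortest path from $\mu_0$ to this cycle, and call it the \emph{approach}. Its length $T$ satisfies $m-\ell<T\le m$. The histories $\mu_0,\dots,\mu_{T-1}$ are distinct and lie off the cycle. Our plan is to follow the approach and then go round the cycle indefinitely. Wins and losses now refer to this plan, and a strategy's results at the $T+\ell$ histories are independent fair bits.

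Number the phases of the cycle $0,\dots,\ell-1$, starting at time $T$. Put $\theta_j=N-L$ if the planned action at phase $j$ is $+1$, and $\theta_j=L+1$ if it is $-1$. The planned action wins whenever at least $\theta_j$ agents play against it. If exactly $\theta_j$ do so, the attendance is $L$ or $L+1$. The same thresholds apply during the approach.

\emph{The agents.} Use the single guide $e=e_0$, and put $h=e(T)-2$, so that $f(T)-4<h\le f(T)-2$. Choose hubs as before, with the extra condition that all their strategies lose everywhere on the cycle. This costs only a constant factor in probability.

Put $b=\ell$ in case (a) and $b=3$ in case (b). A \emph{pacemaker of type} $j\in\{0,\dots,b-1\}$ is a senior agent with the following strategies:
\begin{itemize}
\item all of them are low during the approach;
\item the first has $X(T)=h$, and loses on the cycle exactly at the phases congruent to $j$ modulo $b$;
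\item the others lose everywhere on the cycle.
\end{itemize}
A \emph{perfect} pacemaker is defined in the same way, except that his first strategy never loses on the cycle. By Lemma~\ref{supply}, each type has probability at least $T^{-1}N^{-o(1)}$.

In case (a) we have $T\le N^{1/3}$. We add $b+1$ groups to the partition of the senior agents, and w.h.p. obtain all the hubs and one pacemaker of each type, with lower types more senior. In case (b) we have $T\le\ln^2N$, and w.h.p. there are $N^{1-o(1)}$ pacemakers of each type, as well as all the hubs.

A \emph{follower} is now an agent who is not senior, and each of whose strategies is tame, has $X(T)\le h-2\ell$, and wins at fewer than $2\ell/3$ phases. For one strategy the last condition fails with probability at most $e^{-\ell/18}$. The second fails with arbitrarily small probability when $m_0$ and $N$ are large, by Chebyshev's inequality and $f(T)/\sqrt T=\min(\sqrt T,\lambda)$. So w.h.p. there are at least $(1-\eps/2)N$ followers.

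A pacemaker's first strategy wins at least $2\ell/3$ times per lap. Within an incomplete lap, another strategy can gain at most $2\ell-2$ points on it. Hence from time $T$ on, a follower's own strategies are strictly behind the first strategy of every pacemaker.

\emph{The links.} Link each follower to hubs as in Lemma~\ref{steer}, with all rising steps in $\Lambda$. Also give him a set $H\subseteq\{0,\dots,b-1\}$, specified below, and link him to pacemakers of the types in $H$. Link the followers with empty $H$, and all non-followers, to one perfect pacemaker.

The pacemakers lose step $0$ and stay below the guide for the rest of the approach. So during the approach all followers lose in case (a). In case (b), with probability $1-o(1)$, all but $o(N)$ of them lose at each step. The game therefore reaches the cycle.

\emph{The cycle.} Consider a follower with nonempty $H$, and for the moment keep only the first strategies of his pacemakers. They are level at the start of each round of $b$ steps. Up to the last phase in $H$, those at the top are the ones which have not yet lost in the round. If he prefers the lowest type, he always takes the one which will lose next. After the last phase in $H$ they all win. He therefore loses at exactly the phases in $H$.

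His own strategies are never at the top. The remaining strategies in his pool lose everywhere on the cycle, so their presence can only add losses. They start at most two points above $h$, and after three steps they are strictly behind for ever.

A strategy which loses somewhere on the cycle drops at least two points per lap relative to the perfect pacemaker's first strategy. It never gains on that strategy, and its lead at time $T$ is at most $2T$. Hence every agent with the perfect pacemaker's strategies in his pool wins at all times from $t_0=T+(T+1)\ell\le Cm$ on.

In case (a), number the followers $i=1,2,\dots$ and give follower $i$ the set $H=\{j:\theta_j\ge i\}$. There are enough followers, because $\theta_j\le(1-\eps)N+1$. At phase $j$ at least $\theta_j$ agents lose, so the game stays on the cycle. From time $t_0$ on, exactly $\theta_j$ agents lose. This proves (a).

In case (b), put $\Delta=\lfloor N^\eps/10\rfloor$ and $z=\lceil(N+1)/4\rceil+\Delta$. Give each of the sets $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$ to $z$ followers, and give the empty set to the rest. Link each of these $3z$ followers to $\lceil N^{1-\eps/2}\rceil$ pacemakers of his lower type and to one of his higher type.

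At each step $2z$ followers are due to lose. One of them can escape only by picking his single higher-type pacemaker in a tie. This happens independently for different followers, with probability at most $N^{-1+\eps/2}$. By Chernoff's bound, more than $2\Delta$ escape with probability at most $e^{-\Delta}$. With probability $1-o(1)$ this never happens before time $\exp(N^{\eps/2})$. There are then always at least $(N+1)/2$ losers, so the game stays on the cycle. From time $t_0$ on there are at most $2z$ losers, and $|D[t]|\le4\Delta+3\le N^\eps$.
\end{proof}

The mechanism is easiest to see for $b=3$. Two strategies each win two steps out of three. An agent who always takes the one with the better record, and settles ties as above, wins only one step out of three. This is a Parrondo effect with the signs reversed. It allows the best strategies to keep winning while their users are kept out of the minority just often enough to hold the attendance at the threshold.

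\section{Conclusion and Discussions}

We have shown that a network which is matched to a random strategy allocation can replace the dynamics of the Minority Game by a prescribed one. Along self-avoiding paths, with coin-toss or ranked ties, the storage capacity is $N^{2/3+o(1)}$ timesteps. For large demands, each stored timestep costs one link per agent, up to a factor $N^{o(1)}$. With seniority ties and sufficiently long memory, the links alone can also reduce the fluctuations permanently to their minimum. This gives a positive answer, for engineered networks, to the compensation question of Ref.~\cite{source}. The agents keep their original strategies and always follow a best-scoring strategy available to them.

These results do not contradict Crowd-Anticrowd calculations for random networks, which average over links and strategies independently. They show how much can depend on the correlation between the two. They also bear on attempts to fit a game to a single observed run. If the links are free parameters, and the observed series is a program of length at most $N^{2/3-\eps}$, then almost every allocation can be made to fit it as in Theorem~\ref{play}. Such a fit is by itself no evidence about the agents' strategies.

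Several questions remain. (i) Our networks need knowledge of the initial history and contain hubs with many followers. We have proved nothing about compensation by networks drawn independently of the allocation. (ii) For exact playback under seniority, we know only that the capacity exponent lies between $2/5$ and $2/3$. (iii) Theorem~\ref{limit} restricts large demands, and the capacity for series of small amplitude may be greater. (iv) With coin tosses, we have established compensation for a stretched-exponential time and not for ever. (v) The compensated state visits only a few histories, and some strategies keep a permanent lead. It would be interesting to find the capacity along the Eulerian trails of the crowded game \cite{jhj}, where every history recurs and all scores are mean-reverting.

\end{document}
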